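\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\XX}{\mathscr X}
\newcommand{\M}{\mathsf M}
\newcommand{\J}{\mathbf J}
\newcommand{\K}{\mathbf K}
\newcommand{\Q}{\mathbf Q}
\newcommand{\G}{\mathbf G}
\newcommand{\I}{\mathbf I}
\newcommand{\nz}{\mathrm{nz}}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits of Sparsity in Gradient-Enhanced Stochastic Kriging}
\author{Claude}
\date{Autonomous unpublished manuscript}
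\maketitle

\begin{abstract}
Markovian covariance functions make stochastic kriging scalable because their precision matrices on a lattice of $n$ points have only $O(n)$ nonzero entries. Ding and Zhang (2018), who introduced them, proposed extending the method to simulations that also return gradients. We show that this sparsity cannot be extended in any dimension $D\ge2$. The result covers all piecewise analytic covariance functions, which need not be stationary or separable. Suppose that the derivatives observed at each point are closed under lowering their orders. If their multi-indices form a box, then $O(n)$ nonzero entries suffice. Otherwise, whenever the precision matrix exists, it has at least $n^{1+1/D}/(2D+2)$ nonzero entries on almost every lattice with equally many points along each axis. Linear sparsity with gradients therefore requires $2^D$ observations per point rather than $D+1$. We also construct nonseparable covariance functions that attain the order $n^{3/2}$ in the plane, for every such set of derivatives, so the planar bound is sharp. For the gradient alone in dimension $D\ge3$, our construction gives $3n^{2-1/D}$ nonzero blocks, and the optimal exponent remains open.
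\end{abstract}

\section{Introduction}

Many simulation models can estimate the gradient of a performance measure at little extra cost. Stochastic kriging (SK) uses such estimates by modeling the response surface and its partial derivatives as one Gaussian process (Chen, Ankenman, and Nelson 2013). Prediction improves, but the covariance matrix grows from order $n$ to order $(D+1)n$, where $n$ is the number of design points and $D$ is the dimension.

Without gradients, Ding and Zhang (2018) reduce the cost of inverting this matrix through the choice of the covariance function. Their \emph{Markovian covariance functions} (MCFs) have tridiagonal precision matrices on the line. Products of MCFs have precision matrices with at most $3^Dn$ nonzero entries on any lattice. Their paper closes by proposing gradient-enhanced SK as the next application of the idea.

The proposal works for $D=1$, where integrated Brownian motion and its derivative form a Markov pair. For $D\ge2$, the product of such processes is Markov on a lattice if all $2^D$ mixed derivatives of order at most one in each variable are observed. A simulation usually supplies only $D+1$ of them. One may hope that another covariance function, perhaps nonstationary or nonseparable, is sparse for those alone. This paper shows that no piecewise analytic covariance function is, and determines how close one can come in the plane.

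\subsection{Main Contributions}

We consider any \emph{lower set} of observed derivatives, meaning that a derivative is observed only together with the derivatives below it. We count the nonzero blocks of the precision matrix, with one block for each pair of points of a lattice of size $n=m^D$. The covariance function is piecewise analytic in the sense of Assumption~\ref{as:pa}, and its covariance matrix is nonsingular on at least one lattice of this shape.

First, if the lower set is not a box, then almost every lattice has at least $n^{1+1/D}/(2D+2)$ nonzero blocks (Theorem~\ref{th:lower}). The constant does not depend on the covariance function, so tuning that function to $m$ does not help. Boxes are thus exactly the lower sets that admit linear sparsity.

Second, the bound is sharp in the plane. For every planar lower set we construct a covariance function with at most $3n^{3/2}$ nonzero blocks on every lattice (Theorem~\ref{th:upper}). The optimal order in the plane is therefore $n$ for boxes and $n^{3/2}$ for all other lower sets. In every dimension, the exponent $1+1/D$ is attained by a lower set that contains the gradient. For the gradient alone the construction gives $3n^{2-1/D}$, which matches the lower bound only for $D=2$.

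Third, the natural smooth analogs of MCFs do much worse than this construction. If the covariance function is singular only where two coordinates coincide, and has a nonzero joint jump across all $D$ of these hyperplanes, then gradient observations give order $n^2$ nonzero blocks on almost every lattice (Theorem~\ref{th:dense}).

\subsection{Related Literature}

Kriging with derivatives goes back at least to Morris, Mitchell, and Ylvisaker (1993); see Qu and Fu (2014) for another approach in simulation. Scalable methods use structured approximations (Eriksson et al.\ 2018), algebraic structure when $n$ is small relative to $D$ (de Roos, Gessner, and Hennig 2021), or a reduction of gradients within local conditioning sets (Seung and Katzfuss 2026). They do not seek an exactly sparse precision matrix.

On the line, exact sparsity with derivatives follows from state space representations (Wecker and Ansley 1983). Raket (2026) gives the precision matrix for spline processes under general boundary conditions. Kernel packets (Chen, Ding, and Tuo 2022; Ding, Tuo, and Zou 2024) and the sparse grid formulas of Plumlee (2014) give fast exact algorithms through other kinds of structure. Our bounds concern the precision matrix itself and do not rule out such algorithms. We know of no earlier lower bound on its sparsity with derivative observations that holds across covariance functions.

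The closest antecedent is in plate bending. Irons and Draper (1965) observed that nodal values and slopes are inadequate for conforming elements with a continuous twist at the nodes, and the rectangle of Bogner, Fox, and Schmit (1966) adds the twist as a fourth nodal variable. Their concern is the smoothness of local shape functions, whereas we allow arbitrary sparsity patterns and do not assume that the mixed derivative exists. Our proof borrows the null splines of cardinal Hermite interpolation (Schoenberg 1973; Lipow and Schoenberg 1973) and the triangularity behind interpolation on lower sets (see Dyn and Floater 2014). We prove the versions that we need.

We set up the problem in \S\ref{sec:model}, prove the lower bound in \S\ref{sec:lower}, give the constructions in \S\ref{sec:upper}, and conclude in \S\ref{sec:conc}. The Appendix proves Theorem~\ref{th:dense}.

\section{Stochastic Kriging with Derivatives}\label{sec:model}

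Let $\XX\subset\R^D$ be an open box, $D\ge2$, and let $\M$ be a centered Gaussian process on $\XX$ with covariance function $k$. Write $x=(x^{(1)},\dots,x^{(D)})$, $[D]=\{1,\dots,D\}$, and $\N=\{0,1,\dots\}$. Inequalities between vectors, strict or not, hold in every coordinate.

A \emph{lower set} is a finite nonempty set $\A\subset\N^D$ such that $\alpha\in\A$ and $0\le\alpha'\le\alpha$ imply $\alpha'\in\A$. Put $\rho_i=\max_{\alpha\in\A}\alpha_i$. We call $\A$ a \emph{box} if $\A=\{\alpha\in\N^D:\alpha\le\rho\}$. The \emph{gradient set} $\{0,e_1,\dots,e_D\}$ is a lower set but not a box. For a function $f(x,y)$, let $\J f(x,y)$ be the $\A\times\A$ matrix with $\partial_x^\alpha\partial_y^{\alpha'}f(x,y)$ in row $\alpha'$ and column $\alpha$.

A lattice of shape $(n_1,\dots,n_D)$ is a product $\X=\prod_i\{x^{(i)}_1<\dots<x^{(i)}_{n_i}\}\subset\XX$, with $n=\prod_in_i$ points. We denote its points by $x_b$ and call the indices $b\in\prod_i\{1,\dots,n_i\}$ \emph{nodes}. A set of nodes $\{b:b_i=l\}$ is a \emph{slice}. The covariance matrix $\K$ of the variables $\partial^\alpha\M(x_b)$, $\alpha\in\A$, has blocks $\K_{cb}=\J k(x_b,x_c)$. If $\K$ is nonsingular, we write $\Q=\K^{-1}$ and
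\[
\nz(\X)=\#\{(a,b):\Q_{ab}\neq\mathbf 0\}.
\]
The number of nonzero entries of $\Q$ lies between $\nz(\X)$ and $|\A|^2\nz(\X)$.

Ding and Zhang (2018) handle simulation errors through the Woodbury identity, which replaces $\K+\mathbf\Sigma_\eps$ by $\Q+\mathbf\Sigma_\eps^{-1}$. When errors at different points are independent, the latter matrix has the same nonzero blocks as $\Q$. Thus $\nz(\X)$ is the relevant quantity with or without errors.

\begin{example}[Boxes]\label{ex:box}
Let $B$ be a Brownian motion and $r\in\N$. The process $\int_0^s(s-t)^r\dif B(t)$ and its first $r$ derivatives are an invertible linear function of $(\int_0^st^j\dif B(t))_{j\le r}$. This vector has independent, nondegenerate increments, so its precision matrix at any positive times is block tridiagonal. If $\A$ is a box, take the product of these covariance functions with $r=\rho_i$ along axis $i$. Then $\Q$ is a tensor product of block tridiagonal matrices, and $\nz(\X)\le3^Dn$ on every lattice in $(0,1)^D$.
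\end{example}

It is tempting to argue that an unobserved derivative destroys the Markov property and hence sparsity. The second step of this argument is false.

\begin{example}[Sparsity Without the Markov Property]\label{ex:miracle}
Let $B_1,B_2$ be standard Brownian motions with correlation $\varrho=\sqrt{2/3}$, and let $V_1=B_1$ and $V_2(s)=\int_0^sB_2(t)\dif t$. The pair $V$ is not Markov, because $B_2(s)$ is determined both by its past and by its future but not by $V(s)$. Let $v_1,v_2$ be the increments of $V_1,V_2$ over $[s,s+h]$. Computing covariances shows that
\[
v_1,\qquad v_2-hB_2(s)-\tfrac12\varrho hv_1,\qquad B_2(s+h)-h^{-1}v_2-\tfrac12\varrho v_1
\]
are nondegenerate and independent of each other and of the past. None involves two values of $B_2$. So at any positive times, the $B_2$-block of the precision matrix of $(V,B_2)$ is diagonal. Taking the Schur complement, the precision matrix of $V$ is block pentadiagonal on every design.
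\end{example}

A lower bound must exclude cancellations of this kind. We do so for the following class.

\begin{assumption}[Piecewise Analyticity]\label{as:pa}
The covariance function can be written as $k=k_0+k_1$, where:
\begin{enumerate}
\item[(i)] $\J k_0$ and $\J k_1$ exist and are continuous on $\XX\times\XX$;
\item[(ii)] $k_0$ is real analytic on $\{x\ne y\}$, and $x\mapsto\J k_0(x,x)$ is real analytic;
\item[(iii)] for each $S\subseteq[D]$, some real analytic function $k^S$ on $\XX\times\XX$ agrees with $k_1$ on the region where $x^{(i)}<y^{(i)}$ for $i\in S$ and $x^{(i)}>y^{(i)}$ for $i\notin S$.
\end{enumerate}
\end{assumption}

Provided that the derivatives in (i) exist, the class contains the squared exponential and all isotropic Mat\'ern covariance functions. It contains products of half-integer Mat\'ern factors, of integrated Brownian covariances, and of Green's functions of regular ordinary differential operators with analytic coefficients. It is closed under sums. Products of one-dimensional Mat\'ern factors of other smoothness are not covered.

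Put $\Delta_S=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}k^{S'}$, so that $k^S=\sum_{S'\subseteq S}\Delta_{S'}$. By the continuity in (i), for all $x,y\in\XX$,
\begin{equation}\label{eq:decomp}
\J k(x,y)=\J k_0(x,y)+\sum_{S\subseteq[D]}\mathbf 1\{x^{(i)}<y^{(i)}\text{ for all }i\in S\}\,\J\Delta_S(x,y).
\end{equation}
We call $\Delta=\Delta_{[D]}$ the \emph{jump kernel}.

Fix a shape. The coordinates of the lattices of this shape form an open convex set, and ``almost every lattice'' refers to Lebesgue measure on it. Two nodes $a,b$ are \emph{neighbors} if $\Q_{ab}\ne\mathbf0$ for some lattice of this shape.

\begin{lemma}\label{le:generic}
Suppose that Assumption~\ref{as:pa} holds and that $\K$ is nonsingular for some lattice of the given shape. Then for almost every lattice, $\K$ is nonsingular and $\Q_{ab}\neq\mathbf0$ for all neighbors $a,b$.
\end{lemma}

\begin{proof}
By \eqref{eq:decomp}, the entries of $\K$ are analytic in the lattice coordinates. So are its determinant and cofactors. An analytic function on a connected open set vanishes either identically or only on a null set.
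\end{proof}

Some exceptional lattices must be allowed. For a fixed lattice, let $f_{b,\alpha}$ be polynomials dual to the observed functionals. Then $k(x,y)=\sum f_{b,\alpha}(x)f_{b,\alpha}(y)$ gives $\K=\I$ on that lattice.

\section{A Lower Bound on the Precision Matrix}\label{sec:lower}

\begin{theorem}\label{th:lower}
Let $\A$ be a lower set that is not a box. Suppose that Assumption~\ref{as:pa} holds and that $\K$ is nonsingular for some lattice of shape $(n_1,\dots,n_D)$. Then for every node $a$ there is an axis $i$ such that $a$ has a neighbor in every slice $\{b_i=l\}$ with $l<a_i$, or in every such slice with $l>a_i$. If $n_1=\dots=n_D=m$, then for almost every lattice
\[
\nz(\X)\ge\frac{n^{1+1/D}}{2D+2}.
\]
\end{theorem}

The proof has three steps. If the neighbors of a node miss enough slices, then its column of $\Q$ solves a triangular system that involves only the jump kernel. On a shrinking lattice, this system becomes a spline interpolation problem. Finally, that problem has no finitely supported solution.

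\subsection{A Triangular System}

Call a slice \emph{free} if it contains no neighbor of $a$. If the first claim of Theorem~\ref{th:lower} fails at $a$, then there are nodes $l^-<a<l^+$ such that
\begin{equation}\label{eq:free}
\text{the $2D$ slices }\{b_i=l_i^-\}\text{ and }\{b_i=l_i^+\},\ i\in[D],\text{ are free.}
\end{equation}
For $l^-\le g\le l^+$, let $F_g$ be the set of $y\in\XX$ such that $y^{(i)}=x^{(i)}_{g_i}$ whenever $l_i^-<g_i<l_i^+$. The other coordinates of $y$ are unrestricted.

\begin{proposition}\label{pr:volterra}
Suppose that Assumption~\ref{as:pa} and \eqref{eq:free} hold. Take any lattice with $\K$ nonsingular, and put $q_b=\Q_{ba}$. Then for $l^-\le g\le l^+$ and $y\in F_g$,
\begin{equation}\label{eq:volterra}
\sum_{b:\,l^-<b<g}\J\Delta(x_b,y)\,q_b=\delta_{ga}\I.
\end{equation}
\end{proposition}

\begin{proof}
The blocks $q_b$ vanish on the slices in \eqref{eq:free}. Hence they solve the principal subsystem of $\sum_b\K_{cb}q_b=\delta_{ca}\I$ on the remaining nodes. That subsystem is positive definite and does not involve the coordinates of the $2D$ slices. If we perturb these coordinates slightly, then $\K$ stays nonsingular, the slices stay free, and so the blocks $q_b$ do not change.

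Define
\[
\Psi_g(y)=\sum_b\J k_0(x_b,y)q_b+\sum_{S\subseteq[D]}\ \sum_{b:\,b_i<g_i\ \forall i\in S}\J\Delta_S(x_b,y)q_b.
\]
By \eqref{eq:decomp}, $\Psi_g(x_g)=\sum_b\K_{gb}q_b=\delta_{ga}\I$. The perturbation does not change $\Psi_g$, but it moves $x_g$ through a relatively open subset of $F_g$. Thus $\Psi_g=\delta_{ga}\I$ on that subset.

For $g=l^-$ we have $F_g=\XX$, so $\Psi_{l^-}$ vanishes on an open set. On this set, the first sum in $\Psi_g$ coincides with a function that is analytic on $\XX$. That sum is analytic on $\XX\setminus\X$, which is connected because $D\ge2$, and it is continuous on $\XX$. It is therefore analytic on $\XX$. Hence every $\Psi_g$ is analytic on $\XX$, and since $F_g$ is convex,
\begin{equation}\label{eq:psi}
\Psi_g(y)=\delta_{ga}\I\quad\text{for all }y\in F_g.
\end{equation}

For $T\subseteq[D]$, let $g^T$ be $g$ with its coordinates in $T$ replaced by those of $l^-$. Consider $\sum_T(-1)^{|T|}\Psi_{g^T}(y)$. The term with $k_0$ and the terms with $S\ne[D]$ cancel, as each is independent of some coordinate of $g$. In the term $S=[D]$, node $b$ receives the coefficient
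\[
\prod_i\big(\mathbf1\{b_i<g_i\}-\mathbf1\{b_i<l_i^-\}\big)=\mathbf 1\{l^-\le b<g\}.
\]
Since $q_b=\mathbf0$ on free slices, the alternating sum is the left side of \eqref{eq:volterra}. On the other hand, $F_g\subseteq F_{g^T}$, and $g^T\ne a$ for $T\ne\emptyset$. By \eqref{eq:psi}, the alternating sum equals $\delta_{ga}\I$.
\end{proof}

\subsection{Scaling Limit of the Jump Kernel}

Fix positive numbers $\omega_1,\dots,\omega_D$ that are linearly independent over the rationals, and let $H_\eps=\mathrm{diag}(\eps^{\omega_1},\dots,\eps^{\omega_D})$.

\begin{lemma}\label{le:scaling}
Suppose that Assumption~\ref{as:pa} holds and $\Delta\not\equiv0$. There are $x_*\in\XX$, $\theta\ne0$, and $\beta\in\N^D$ with $\beta_i\ge2\rho_i+1$ for all $i$, such that
\[
\eps^{-\omega\cdot\beta}\Delta(x_*+H_\eps u,\,x_*+H_\eps v)\to\theta\,(v-u)^\beta\quad\text{as }\eps\downarrow0,
\]
together with all derivatives, uniformly for bounded $(u,v)$.
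\end{lemma}

\begin{proof}
Expand $\Delta(x,x+z)=\sum_\gamma\theta_\gamma(x)z^\gamma$ near $z=0$. Among the $\gamma$ with $\theta_\gamma\not\equiv0$, let $\beta$ be the unique one that minimizes $\omega\cdot\gamma$. Choose $x_*$ with $\theta=\theta_\beta(x_*)\ne0$. Give the $i$th coordinates of $x-x_*$ and of $z$ the weight $\omega_i$. In the power series of $\Delta(x,x+z)$ at $(x_*,0)$, every term other than $\theta z^\beta$ has weight larger than $\omega\cdot\beta$. This gives the limit.

To bound $\beta_i$, let $i\notin S$. By continuity, $\J k^S=\J k^{S\cup\{i\}}$ on the common boundary of the two regions. By analyticity, this holds on the whole hyperplane $x^{(i)}=y^{(i)}$. Since $\Delta$ is a signed sum of the differences $k^{S\cup\{i\}}-k^S$, we get $\J\Delta=\mathbf0$ on this hyperplane.

Let $\nu$ be the least $\gamma_i$ with $\theta_\gamma\not\equiv0$. Near the diagonal, $\Delta=(y^{(i)}-x^{(i)})^\nu\widetilde\Delta$, where $\widetilde\Delta$ is analytic and not identically zero on the hyperplane. If $\nu\le2\rho_i$, write $\nu=p+p'$ with $0\le p,p'\le\rho_i$. Then $pe_i,p'e_i\in\A$, and the corresponding entry of $\J\Delta$ equals $\pm\nu!\,\widetilde\Delta$ on the hyperplane, a contradiction. Hence $\beta_i\ge\nu\ge2\rho_i+1$.
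\end{proof}

\subsection{Splines on the Integer Lattice}

Fix $\beta$ with $\beta_i\ge2\rho_i+1$, and write $z_+^\beta=\prod_i\max(z^{(i)},0)^{\beta_i}$. For $j\in\Z^D$, let $\G(j)$ be the matrix obtained by applying $\J$ to $(v-u)_+^\beta$ and setting $v-u=j$. It vanishes unless $j\ge\mathbf1=(1,\dots,1)$.

Let $\mathcal R$ be the set of real sequences on $\Z^D$ that vanish outside some translate of $\N^D$. It is a commutative ring under convolution, with identity $\delta_0$, and the entries of $\G$ belong to it. For $\mu\in\mathcal R^\A$, the vector $(\G*\mu)(c)$ lists the $\A$-derivatives at $c$ of the spline
\begin{equation}\label{eq:spline}
v\mapsto\sum_{b,\alpha}\mu_{b,\alpha}\,\partial_u^\alpha(v-u)_+^\beta\big|_{u=b}.
\end{equation}

\begin{proposition}\label{pr:spline}
Let $\A$ be a lower set.
\begin{enumerate}
\item[(a)] If $\mu$ has finite support and $\G*\mu=0$, then $\mu=0$.
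\item[(b)] If $\A$ is not a box, then no finitely supported matrix sequence $p$ satisfies $\G*p=\delta_0\I$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\G_i$ be the one-dimensional analog of $\G(\mathbf1)$ for exponent $\beta_i$ and derivative orders $0,\dots,\rho_i$. A null vector of its leading $r\times r$ block gives a combination of $v^{\beta_i},\dots,v^{\beta_i-r+1}$ with an $r$-fold zero at $v=1$. This polynomial has $\beta_i+1$ zeros, so it vanishes. Thus all leading blocks are invertible, and $\G_i=L_iU_i$ with invertible lower and upper triangular factors.

The matrix $\G(\mathbf1)$ is the principal submatrix of $\bigotimes_i\G_i$ indexed by $\A$. Row $\alpha'$ of $\bigotimes_iL_i$ is supported on $\{\gamma\le\alpha'\}$, which lies in $\A$ when $\alpha'\in\A$. Hence $\G(\mathbf1)$ is the product of the corresponding principal submatrices of $\bigotimes_iL_i$ and $\bigotimes_iU_i$, and is invertible. If $b$ is the lexicographically first point of the support of $\mu$, then $(\G*\mu)(b+\mathbf1)=\G(\mathbf1)\mu_b\ne0$.

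(b) Let $\gamma$ be a minimal element of $\{\alpha\in\N^D:\alpha\le\rho\}\setminus\A$. For each axis $i$, we construct a univariate spline $s_i$ of the form \eqref{eq:spline} with coefficients $\mu^i_{j,\alpha_i}$, $j\in\Z$. If $\gamma_i=0$, take $\mu^i_{j,0}=1$ for $j\ge0$ and all other coefficients zero.

If $r=\gamma_i\ge1$, we use only the orders $\alpha_i<r$. The polynomials $(v-j)^{\beta_i}$, $-\beta_i\le j\le0$, span the polynomials of degree at most $\beta_i$, and $\beta_i>2r$. So we can choose finitely many coefficients with $j\le0$ such that $s_i(v)=v^r(v-1)^r$ on $[0,1]$. For $j=1,2,\dots$ in turn, choose $\mu^i_{j,\cdot}$ so that $s_i$ has an $r$-fold zero at $j+1$. This is possible because the leading $r\times r$ block of $\G_i$ is invertible, and it does not change $s_i$ to the left of $j$. The result has $r$-fold zeros at all integers $j\ge0$.

Suppose that the piece of $s_i$ on $[j,j+1]$ vanishes for some $j\ge1$. Then the preceding piece has a zero of order $\beta_i-r+1$ at $j$ and of order $r$ at $j-1$, so it vanishes too. As the piece on $[0,1]$ is nonzero, all later pieces are nonzero. A nonzero polynomial cannot vanish at all large integers. Hence $\mu^i_{j,\cdot}\ne0$ for arbitrarily large $j$.

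Now put $\mu_{b,\alpha}=\prod_i\mu^i_{b_i,\alpha_i}$. Every $\alpha$ that occurs satisfies $\alpha\le\gamma$ and $\alpha\ne\gamma$, so it lies in $\A$ by minimality. Thus $\mu\in\mathcal R^\A$, and its spline is $\prod_is_i(v^{(i)})$. Each $\alpha'\in\A$ has $\alpha'_i<\gamma_i$ for some $i$, since $\gamma\notin\A$. Therefore $(\G*\mu)(c)=0$ for all $c\ge0$.

Suppose that $\G*p=\delta_0\I$ with $p$ finitely supported. A right inverse of a square matrix over a commutative ring is also a left inverse, so $\mu=p*(\G*\mu)$. Then $\mu_b=0$ whenever all coordinates of $b$ are large enough, contrary to the construction.
\end{proof}

\begin{remark}
For the gradient set in the plane, $\gamma=(1,1)$. The spline in (b) is then a product of two splines that vanish at the nonnegative integers. Its value and gradient are zero at every node of the quadrant, so these observations cannot detect it.
\end{remark}

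\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
Suppose that \eqref{eq:free} holds for some node $a$, and let $W=\{b:l^-<b<l^+\}$. Taking $g=a$ in \eqref{eq:volterra} shows that $\Delta\not\equiv0$, so Lemma~\ref{le:scaling} applies. By Lemma~\ref{le:generic}, for small $\eps$ we can choose a lattice with $\K$ nonsingular and
\[
x_b=x_*+H_\eps\big(b+o(1)\big)\quad\text{for all nodes }b.
\]

Fix $c\in\Z^D$, and let $g$ be the point of $[l^-,l^+]$ nearest to $c$. Then $g=a$ only if $c=a$. Also, $l^-<b<g$ holds exactly when $b\in W$ and $b<c$. For small $\eps$ there is a point $y\in F_g$ with $y=x_*+H_\eps(c+o(1))$. With $\Lambda_\eps=\mathrm{diag}(\eps^{\omega\cdot\alpha})_{\alpha\in\A}$, Lemma~\ref{le:scaling} gives
\[
\J\Delta(x_b,y)=\theta\,\eps^{\omega\cdot\beta}\Lambda_\eps^{-1}\big[\G(c-b)+o(1)\big]\Lambda_\eps^{-1},\qquad b\in W,\ b<c.
\]

By \eqref{eq:volterra} with $g=a$, the $|\A|$ columns of the stacked matrix $(\Lambda_\eps^{-1}q_b)_{b\in W}$ are linearly independent. Let $p^\eps=(p_b^\eps)_{b\in W}$ have orthonormal columns with the same span. For each $c\ne a$, equation \eqref{eq:volterra} gives
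\[
\sum_{b\in W,\ b<c}\big[\G(c-b)+o(1)\big]p_b^\eps=\mathbf0.
\]
Along a subsequence, $p^\eps$ converges to some $p$ with orthonormal columns. Extend $p$ by zero outside $W$. Then $\G*p$ vanishes at every $c\neq a$, so $\G*p=\delta_aC$ for some matrix $C$. By Proposition~\ref{pr:spline}(a), $C$ is invertible. A translate of $pC^{-1}$ now contradicts Proposition~\ref{pr:spline}(b). This proves the first claim.

For the count, let $n_i=m$ and put
\begin{equation}\label{eq:depth}
d(a)=\min_i\min(a_i,\,m+1-a_i).
\end{equation}
By the first claim, $a$ has at least $d(a)$ neighbors, itself included. Exactly $(m-2j)_+^D$ nodes have $d(a)>j$. Hence, by Lemma~\ref{le:generic}, for almost every lattice
\[
\nz(\X)\ge\sum_{j\ge0}(m-2j)_+^D\ge\int_0^{m/2}(m-2s)^D\dif s=\frac{m^{D+1}}{2D+2}.\qedhere
\]
\end{proof}

\subsection{Covariances with a Nonzero Jump}

For a product covariance function, $\Delta$ is the product of the jumps of the factors across the diagonal. It is nonzero for products of integrated Brownian or half-integer Mat\'ern covariances, which are the obvious smooth analogs of MCFs. For these, and for nonseparable covariance functions with the same feature, a constant fraction of the precision matrix is nonzero. The proof is in the Appendix.

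\begin{theorem}\label{th:dense}
Let $\A$ be the gradient set. Suppose that Assumption~\ref{as:pa} holds with $k_0=0$ and $\Delta\not\equiv0$. There is $\kappa>0$, depending on $k$, such that for all large $m$ and almost every lattice of shape $(m,\dots,m)$, the matrix $\K$ is nonsingular and $\nz(\X)\ge\kappa n^2$. The same holds for almost every choice of origin and step sizes of an equally spaced lattice.
\end{theorem}

\section{Covariances That Attain the Bound}\label{sec:upper}

Theorem~\ref{th:dense} suggests looking for a process that is Markov along one axis and analytic along the others. Write points of $\XX=(0,1)^D$ as $(s,w)$ with $w=(w_1,\dots,w_{D-1})$. For a polynomial $P$ and a Brownian motion $B$, define
\begin{equation}\label{eq:process}
\M(s,w)=\int_0^sP(s,t)\,E_w(t)\dif B(t),\qquad E_w(t)=\exp\big(w_1t+w_2t^2+\dots+w_{D-1}t^{D-1}\big).
\end{equation}
Differentiating in $w_i$ multiplies the integrand by $t^i$. We choose $P$ so that the observed derivatives span a space of integrands that does not depend on $s$.

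\begin{theorem}\label{th:upper}
Let $\A$ be the gradient set with $D\ge2$, or any lower set with $D=2$. There is a polynomial $P$ such that the covariance function of \eqref{eq:process} satisfies Assumption~\ref{as:pa}, $\K$ is nonsingular on every lattice, and $\Q_{ab}=\mathbf0$ whenever $|a_1-b_1|\ge2$. In particular, $\nz(\X)\le3n^2/n_1$.
\end{theorem}

\begin{proof}
Write $\rho$ for $\rho_1$, and elements of $\A$ as $(p,\gamma)$ with $\gamma\in\N^{D-1}$. We first find $P$, divisible by $(t-s)^\rho$, such that for every $s>0$ the polynomials
\begin{equation}\label{eq:basis}
t^{\gamma_1+2\gamma_2+\dots+(D-1)\gamma_{D-1}}\,\partial_s^pP(s,t),\qquad(p,\gamma)\in\A,
\end{equation}
form a basis of the polynomials in $t$ of degree less than $|\A|$.

For the gradient set, take $P=s-t$. The polynomials \eqref{eq:basis} are $1$ and $t^i(s-t)$ for $0\le i\le D-1$, which have degrees $0,\dots,D$.

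For $D=2$, let $h_p=\#\{\gamma:(p,\gamma)\in\A\}$. Put $\lambda_0=0$ and $\lambda_{j+1}=\lambda_j+h_{\rho-j}$ for $0\le j<\rho$, and take
\[
P(s,t)=\sum_{j=0}^\rho\frac{s^{\lambda_\rho-\lambda_j}\,t^{\lambda_j}}{\prod_{l\ne j}(\lambda_j-\lambda_l)}.
\]
At $t=s$, the value of $(t\partial_t)^\nu P$ is $s^{\lambda_\rho}$ times the divided difference of $\lambda^\nu$ at $\lambda_0,\dots,\lambda_\rho$. This divided difference is $0$ for $\nu<\rho$ and $1$ for $\nu=\rho$. Hence, for $s>0$ and $p\le\rho$, the polynomial $\partial_s^pP$ has a zero of exact order $\rho-p$ at $t=s$. In particular, these $\rho+1$ polynomials are linearly independent. The degrees in \eqref{eq:basis} are at most $\lambda_\rho+h_0-1=|\A|-1$, so it remains to prove independence of the whole family.

A nontrivial relation has the form $\sum_\gamma t^\gamma f_\gamma(t)=0$, where $f_\gamma$ is a combination of the $\partial_s^pP$ with $(p,\gamma)\in\A$, and not all $f_\gamma$ vanish. Let $\gamma$ be largest with $f_\gamma\ne0$, and let $r=\#\{p:(p,\gamma)\in\A\}$. Then $f_\gamma$ is a combination of the monomials $t^{\lambda_j}$ with a zero of order at least $\rho+1-r$ at $s>0$. By Descartes' rule of signs, it has at least $\rho+2-r$ terms. So it contains some $t^{\lambda_j}$ with $\rho-j\le r-1$, that is, with $h_{\rho-j}>\gamma$. To cancel $t^{\lambda_j+\gamma}$, we need $\lambda_j+\gamma=\lambda_{j'}+\gamma'$ with $0\le\gamma'<\gamma$. This forces $j'>j$ and
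\[
\gamma\ge\lambda_{j+1}-\lambda_j=h_{\rho-j},
\]
a contradiction. Thus \eqref{eq:basis} is a basis in both cases.

The covariance function of \eqref{eq:process} is
\[
k\big((s,w),(s',w')\big)=\int_0^{\min(s,s')}P(s,t)P(s',t)E_{w+w'}(t)\dif t.
\]
On each side of $s=s'$ it agrees with an entire function. Since $(t-s)^\rho$ divides $P$, the derivatives indexed by $\A$ can be taken under the integrals without boundary terms. So Assumption~\ref{as:pa} holds with $k_0=0$. By the basis property, the observations at $(s,w)$ are an invertible linear function of
\[
Y_j(s,w)=\int_0^st^jE_w(t)\dif B(t),\qquad0\le j<|\A|.
\]
This change of variables acts on each node separately, so it does not change which blocks of the precision matrix vanish.

Write the lattice as $\{s_1<\dots<s_{n_1}\}\times\mathcal W$, put $s_0=0$, and stack the $Y_j(s,w)$, $w\in\mathcal W$, into a vector $Y(s)$. The increments $Y(s_l)-Y(s_{l-1})$ are independent. The covariance matrix $\Gamma_l$ of the $l$th increment is the Gram matrix of the functions $t^jE_w(t)$ on $(s_{l-1},s_l)$.

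These functions are linearly independent. Indeed, a relation $\sum_wf_w(t)E_w(t)=0$ with polynomials $f_w$ extends to all real $t$. For $w\ne w'$, the ratio $E_w/E_{w'}$ or its reciprocal grows at least exponentially as $t\to\infty$. So the fastest growing nonzero term cannot be cancelled.

Hence each $\Gamma_l$ is invertible, and the precision matrix of $(Y(s_l))_l$ is that of the quadratic form
\[
\sum_{l=1}^{n_1}(y_l-y_{l-1})^\intercal\Gamma_l^{-1}(y_l-y_{l-1}),\qquad y_0=0.
\]
It is block tridiagonal in $l$.
\end{proof}

We can now summarize the best achievable sparsity. For $n=m^D$, let $\nz^*(\A)$ be the least value of the almost everywhere constant $\nz(\X)$ on lattices of shape $(m,\dots,m)$ in $(0,1)^D$. The minimum is over all covariance functions that satisfy Assumption~\ref{as:pa} and give a nonsingular $\K$ for some lattice of this shape.

\begin{corollary}\label{co:summary}
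Let $\A$ be a lower set.
\begin{enumerate}
\item[(i)] $\nz^*(\A)=O(n)$ if and only if $\A$ is a box. If such an $\A$ contains the gradient set, then $|\A|\ge2^D$.
\item[(ii)] If $D=2$ and $\A$ is not a box, then $\frac16n^{3/2}\le\nz^*(\A)\le3n^{3/2}$.
\item[(iii)] If $\A=\{(0,0),(1,0),(0,1)\}\times\{0,1\}^{D-2}$, then $\nz^*(\A)=\Theta(n^{1+1/D})$.
\item[(iv)] If $\A$ is the gradient set, then $n^{1+1/D}/(2D+2)\le\nz^*(\A)\le3n^{2-1/D}$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds are Theorem~\ref{th:lower}. The upper bound in (i) is Example~\ref{ex:box}, and a box that contains $e_1,\dots,e_D$ contains $\{0,1\}^D$. The upper bounds in (ii) and (iv) are Theorem~\ref{th:upper}. For (iii), multiply the planar covariance function of Theorem~\ref{th:upper} by $D-2$ factors from Example~\ref{ex:box} with $r=1$. The precision matrix is a tensor product with at most $3^{D-1}m$ nonzero blocks in each block row.
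\end{proof}

\begin{remark}
The process \eqref{eq:process} shows that the bound is sharp, but we do not recommend it as a prior. For the gradient set in the plane, it satisfies $\partial_s\partial_w\M=s\,\partial_s\M-\M$. The missing mixed derivative is thus a function of the observed ones, which restricts the surfaces that the process can represent.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

Among piecewise analytic covariance functions and lower sets of derivatives, the linear sparsity of MCFs on general lattices extends exactly to boxes. Gradient-enhanced SK must therefore observe the mixed derivatives, carry them as latent variables, or rely on a structure other than a precision matrix with $O(n)$ nonzero entries. In the plane, the best sparsity available without them has order $n^{3/2}$.

Two questions remain. The first is the exponent for the gradient set when $D\ge3$, which we have placed only between $1+1/D$ and $2-1/D$. Closing the gap appears to require excluding cancellations like those in Example~\ref{ex:miracle} for fields with many components. The second is whether Assumption~\ref{as:pa} can be dropped when $\K$ is nonsingular on every lattice.

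\appendix
\section{Proof of Theorem~\ref{th:dense}}

Take $x_*,\theta,\beta$ from Lemma~\ref{le:scaling}; here $\beta_i\ge3$. Let $\M_\eps(u)=\eps^{-\omega\cdot\beta/2}\M(x_*+H_\eps u)$, with covariance function $k_\eps$. Let $\K_\eps$ be its covariance matrix on the nodes $\{1,\dots,m\}^D$. Up to diagonal scaling, this is the matrix $\K$ of an equally spaced lattice.

Let $\zeta_i$ be the shift $(\zeta_if)(c)=f(c-e_i)$. Fix $N$ with $N\min_i\omega_i>\omega\cdot\beta$, so that $N>\beta_i$ for all $i$, and put $\tau=\prod_i(1-\zeta_i)^N$. With $\tau$ acting on $c$, we claim that
\begin{equation}\label{eq:limit}
\tau\,\J k_\eps(b,c)\to\theta\,(\tau\G)(c-b),\qquad b,c\in\Z^D.
\end{equation}
Indeed, the term $S=[D]$ of \eqref{eq:decomp} gives the right side by Lemma~\ref{le:scaling}. Every other term is smooth in $c_i$ for some $i\notin S$. Its $N$th difference in $c_i$ is $O(\eps^{N\omega_i-\omega\cdot\beta})$, which tends to zero.

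\medskip\noindent\textbf{Step 1 (The inverses are bounded).} We show that for fixed $m$, the least eigenvalue of $\K_\eps$ stays away from zero as $\eps\downarrow0$. Otherwise, along a sequence, there are unit vectors $\mu^\eps\to\mu$ such that the variance of $\sum_{b,\alpha}\mu^\eps_{b,\alpha}\partial^\alpha\M_\eps(b)$ tends to zero. By \eqref{eq:limit}, each $\tau\partial^{\alpha'}\M_\eps(c)$ has bounded variance. The Cauchy--Schwarz inequality and \eqref{eq:limit} then give $\tau(\G*\mu)=0$. Since $\tau$ is injective on $\mathcal R$, Proposition~\ref{pr:spline}(a) yields $\mu=0$, a contradiction.

Hence $\K_\eps$ is nonsingular for small $\eps$, and $\theta\K_\eps^{-1}$ converges along a subsequence to a matrix $\Q^0$. Fix a node $a$. Let $p=(p_0,p_1,\dots,p_D)$ be the column of $\Q^0$ that corresponds to the function value at $a$, split by derivative and extended by zero to $\Z^D$. Apply $\tau$ to the rows of $\K_\eps\K_\eps^{-1}=\I$ and use \eqref{eq:limit}. At all nodes with $N<c_i\le m$ for every $i$, we obtain
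\begin{equation}\label{eq:system}
(\tau\G)*p=(\tau\delta_a,0,\dots,0)^\intercal.
\end{equation}

\medskip\noindent\textbf{Step 2 (A scalar equation).} Let $L_r(\zeta)=\sum_{j\ge1}j^r\zeta^j$. For $r\ge1$, the function $(1-\zeta)^{r+1}L_r(\zeta)/\zeta$ is the Euler--Frobenius polynomial of degree $r-1$, whose zeros are simple and negative (Schoenberg 1973). Define the polynomials in $\zeta_i$
\[
A_i=(1-\zeta_i)^NL_{\beta_i},\qquad B_i=\beta_i(1-\zeta_i)^NL_{\beta_i-1},\qquad C_i=-\beta_i(\beta_i-1)(1-\zeta_i)^NL_{\beta_i-2},
\]
and $E_i=A_iC_i+B_i^2$. The rows of \eqref{eq:system} are
\begin{align*}
\Big(\prod_iA_i\Big)p_0-\sum_jB_j\Big(\prod_{i\ne j}A_i\Big)p_j&=\tau\delta_a,\\
\Big(\prod_{i\ne j}A_i\Big)(B_jp_0+C_jp_j)-\sum_{l\ne j}B_jB_l\Big(\prod_{i\ne j,l}A_i\Big)p_l&=0,\qquad j\in[D].
\end{align*}
Apply $A_j$ to row $j$ and subtract $B_j$ applied to the first row. This gives $E_j(\prod_{i\ne j}A_i)p_j=-B_j\tau\delta_a$. Applying $\prod_iE_i$ to the first row and substituting, we get
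\begin{equation}\label{eq:scalar}
\Big(\prod_iA_iE_i\Big)p_0=R\,\delta_a,\qquad R=\tau\Big(\prod_iE_i-\sum_jB_j^2\prod_{i\ne j}E_i\Big).
\end{equation}
There is an integer $C\ge1$, independent of $m$ and $a$, such that both polynomials in \eqref{eq:scalar} have degree at most $C$ in each variable and \eqref{eq:scalar} holds at all nodes with $C\le c_i\le m$ for every $i$.

Let $\xi_i<0$ be a zero of $L_{\beta_i}$. Since $L_{\beta_i}=\zeta L_{\beta_i-1}'$ and the zeros of $L_{\beta_i-1}$ are simple, $B_i(\xi_i)\ne0$. Also $E_i(\xi_i)=B_i(\xi_i)^2$. As $D\ge2$,
\[
R(\xi)=(1-D)\,\tau(\xi)\prod_iB_i(\xi_i)^2\ne0.
\]

\medskip\noindent\textbf{Step 3 (Counting).} Let $f=\big(\prod_iA_iE_i/(\zeta_i-\xi_i)\big)p_0$, so that \eqref{eq:scalar} reads $\prod_i(\zeta_i-\xi_i)f=R\delta_a$. Take $r\in\Z^D$ with $C\le r_i\le d(a)-C$ for all $i$, where $d(a)$ is defined in \eqref{eq:depth}. Multiply the equation at $c$ by $\xi^c$ and sum over $a-r<c\le a+r$. The right side gives $\xi^aR(\xi)\ne0$. The left side telescopes to a linear combination of the values of $f$ at the $2^D$ corners $a+(\pm r_1,\dots,\pm r_D)$. So $f$ is nonzero at one of them.

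Different $r$ have disjoint sets of corners, and the support of $f$ is at most $(C+1)^D$ times as large as that of $p_0$. Hence $p_0$ has at least $(d(a)-2C)_+^D/(C+1)^D$ nonzero entries. At least $(m/2)^D$ nodes have $d(a)>m/4$. Thus $\Q^0$ has at least $\kappa n^2$ nonzero blocks for all large $m$, with $\kappa>0$ independent of $m$.

These blocks are also nonzero in $\K_\eps^{-1}$ for some small $\eps$, so one equally spaced lattice has $\nz(\X)\ge\kappa n^2$. Lemma~\ref{le:generic} gives the claim for almost every lattice. The origins and step sizes of equally spaced lattices also form an open convex set, so the same argument gives the last claim. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bogner, F.~K., R.~L. Fox, and L.~A. Schmit (1966). The generation of interelement-compatible stiffness and mass matrices by the use of interpolation formulas. In \emph{Proc. Conf. Matrix Methods in Structural Mechanics}, 397--443.

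Chen, H., L. Ding, and R. Tuo (2022). Kernel packet: An exact and scalable algorithm for Gaussian process regression with Mat\'ern correlations. \emph{J. Mach. Learn. Res.} 23(127), 1--32.

Chen, X., B. Ankenman, and B.~L. Nelson (2013). Enhancing stochastic kriging metamodels with gradient estimators. \emph{Oper. Res.} 61(2), 512--528.

de Roos, F., A. Gessner, and P. Hennig (2021). High-dimensional Gaussian process inference with derivatives. arXiv:2102.07542.

Ding, L., R. Tuo, and L. Zou (2024). Beyond state space representation: A general theory for kernel packets. arXiv:2402.04022.

Ding, L. and X. Zhang (2018). Scalable stochastic kriging with Markovian covariances. arXiv:1803.02575.

Dyn, N. and M.~S. Floater (2014). Multivariate polynomial interpolation on lower sets. \emph{J. Approx. Theory} 177, 34--42.

Eriksson, D., K. Dong, E. Lee, D. Bindel, and A.~G. Wilson (2018). Scaling Gaussian process regression with derivatives. In \emph{Adv. Neural Inf. Process. Syst.} 31.

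Irons, B.~M. and K.~J. Draper (1965). Inadequacy of nodal connections in a stiffness solution for plate bending. \emph{AIAA J.} 3(5), 961.

Lipow, P.~R. and I.~J. Schoenberg (1973). Cardinal interpolation and spline functions. III. Cardinal Hermite interpolation. \emph{Linear Algebra Appl.} 6, 273--304.

Morris, M.~D., T.~J. Mitchell, and D. Ylvisaker (1993). Bayesian design and analysis of computer experiments: Use of derivatives in surface prediction. \emph{Technometrics} 35(3), 243--255.

Plumlee, M. (2014). Fast prediction of deterministic functions using sparse grid experimental designs. \emph{J. Amer. Statist. Assoc.} 109(508), 1581--1591.

Qu, H. and M.~C. Fu (2014). Gradient extrapolated stochastic kriging. \emph{ACM Trans. Model. Comput. Simul.} 24(4), Article 23.

Raket, L.~L. (2026). Tying up loose ends: Boundary conditions for splines and Gaussian processes. arXiv:2612.37959.

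Schoenberg, I.~J. (1973). \emph{Cardinal Spline Interpolation}. SIAM.

Seung, H. and M. Katzfuss (2026). Scalable derivative Gaussian processes via exact gradient reduction. arXiv:2606.02909.

Wecker, W.~E. and C.~F. Ansley (1983). The signal extraction approach to nonlinear regression and spline smoothing. \emph{J. Amer. Statist. Assoc.} 78(381), 81--89.

\endgroup
\end{document}
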